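# A DIFFERENTIABLE, NOWHERE DIRECTIONALLY LIPSCHITZIAN FUNCTION ON A COMPLETE BAIRE SPACE

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Rockafellar's sum rule for subgradients ([9], [10]) is available in every locally convex space, but it requires one summand to be directionally Lipschitzian. Borwein and Strojwas [2] proved that on a Baire *metrizable* space this property can be read off from the Clarke derivative. In particular, a lower semicontinuous function on such a space is Lipschitzian around every point at which its Clarke derivative is finite.

Their counterexamples to this conclusion are finite, lower semicontinuous, discontinuous convex functions, so none of them is defined on a Baire space. This leaves the role of metrizability undecided. One might expect it to be unnecessary, as it is for the Banach-Steinhaus theorem and for the continuity of convex functions.

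We show that it cannot be removed, even for differentiable functions on complete spaces. We construct a complete, reflexive Baire space $E$ whose topology is given by $\aleph_1$ inner product norms, together with the following two functions.

(I) A continuous function $f:E\to\mathbf R$ which is differentiable everywhere and continuously differentiable on every separable subspace. At every point its Clarke derivative and its upper subderivative are the same continuous linear functional. Yet $f$ is directionally Lipschitzian at no point, and it is uniformly continuous on no nonempty open set.

(II) A lower semicontinuous function $g:E\to\mathbf R$ such that, at every point of a dense $G_\delta$ set, the Clarke derivative is identically $0$ and the upper subderivative is identically $-\infty$.

No axioms beyond ZFC are used. The cardinal $\aleph_1$ is the least possible, since countably many seminorms define a metrizable topology.

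The second function answers the question at the end of Section 3 of [2]: a continuous Clarke derivative can coexist with an upper subderivative identically equal to $-\infty$. We also prove that on a Baire space this cannot happen for a continuous function, and that for a lower semicontinuous function it cannot happen throughout a nonempty open set.

The construction rests on Moore's oscillation theorem [6]. The device of raising independent rotations to the power given by the oscillation, and then applying Kronecker's theorem, is also Moore's. Peng and Wu ([7], [8]) have used his map to build hereditarily Lindelöf groups and vector spaces. Our additional step is to make the rotations so slow that a bounded change in the oscillation produces an equivalent norm. The category argument ends with a reduction to a countable ordinal, of the kind used in [4]; related criteria for the Baire property appear in [5].

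Section 1 collects the known results that we need. Section 2 proves some positive results for arbitrary Baire spaces. The space is constructed in Section 3 and the functions in Section 4.

**1. Generalized derivatives and oscillations.** We follow the notation of [2]. Let $Z$ be a real Hausdorff locally convex space, and let $h:Z\to(-\infty,+\infty]$ be lower semicontinuous and finite at $x$. Put

$$Q(x',y',t):=\frac{h(x'+ty')-h(x')}{t},$$

and write $x'\to_h x$ when $x'\to x$ and $h(x')\to h(x)$. The *lower Hadamard derivative*, the *Clarke derivative* and the *upper subderivative* are, respectively,

$$h_+(x;y):=\liminf_{y'\to y,\ t\downarrow0}Q(x,y',t),\qquad h^\circ(x;y):=\limsup_{x'\to_h x,\ t\downarrow0}Q(x',y,t),$$

$$h^\uparrow(x;y):=\sup_{Y}\ \limsup_{x'\to_h x,\ t\downarrow0}\ \inf_{y'\in Y}Q(x',y',t),$$

where $Y$ runs over the neighbourhoods of $y$. They satisfy

$$h_+(x;y)\le h^\uparrow(x;y)\le h^\circ(x;y).\tag{1.1}$$

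The set of continuous linear minorants of $h^\uparrow(x;\cdot)$ is denoted by $\partial^\uparrow h(x)$. We call $h$ *directionally Lipschitzian at $x$ with respect to $y$* if

$$h^*(x;y):=\limsup_{x'\to_h x,\ y'\to y,\ t\downarrow0}Q(x',y',t)<+\infty,$$

and *directionally Lipschitzian at $x$* if this holds for some $y$.

Let $C$ be a closed set with indicator function $\Psi_C$, and let $x\in C$. The *tangent cone* $T_C(x)$ and the *hypertangent cone* $H_C(x)$ are the domains of $\Psi_C^\uparrow(x;\cdot)$ and $\Psi_C^\circ(x;\cdot)$. The set $C$ is *epi-Lipschitzian* at $x$ if $\Psi_C$ is directionally Lipschitzian there.

PROPOSITION 1.1 (Rockafellar; see [2], Section 1).

(a) *$h$ is Lipschitzian around $x$ if and only if $h^*(x;0)<+\infty$.*

(b) *If $h$ is directionally Lipschitzian at $x$, then $\operatorname{dom}h^*(x;\cdot)=\operatorname{int}\operatorname{dom}h^\circ(x;\cdot)$.*

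(c) *$T_{\operatorname{epi}h}(x,h(x))=\operatorname{epi}h^\uparrow(x;\cdot)$, and $h^\circ(x;y)=\inf\{s\mid (y,s)\in H_{\operatorname{epi}h}(x,h(x))\}$.*

The result whose scope we examine is the following.

THEOREM 1.1 ([2], Theorems 2.1 and 2.2). *Suppose that $Z$ is Baire and metrizable. Then $h$ is directionally Lipschitzian at $x$ with respect to each $y$ in the core of $\operatorname{dom}h^\circ(x;\cdot)$. In particular, if $h^\circ(x;\cdot)$ is finite, then $h$ is Lipschitzian around $x$.*

We turn to Moore's map. Let $\mathbf N=\{0,1,2,\dots\}$, let $\omega_1$ be the first uncountable ordinal, and identify each ordinal with the set of its predecessors. Section 2 of [6] provides functions $e_\beta:\beta\to\mathbf N$ and finite sets $L(\alpha,\beta)\subset\alpha$, for $0<\alpha\le\beta<\omega_1$. The set $L(\alpha,\beta)$ is empty exactly when $\alpha=\beta$, and the following hold.

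(M1) Any two of the functions $e_\beta$ differ at only finitely many points of their common domain.

(M2) If $0<\alpha\le\xi\le\beta$ and every element of $L(\xi,\beta)$ is smaller than every element of $L(\alpha,\xi)$, then $L(\alpha,\beta)=L(\xi,\beta)\cup L(\alpha,\xi)$.

(M3) If $\xi$ is a limit ordinal, then $\min L(\alpha,\xi)\to\xi$ as $\alpha\uparrow\xi$.

For $0<\alpha<\beta$, the *oscillation* $\operatorname{osc}(\alpha,\beta)$ is the number of pairs $\zeta<\zeta'$ of consecutive elements of $L(\alpha,\beta)$ such that

$$e_\alpha(\zeta)\le e_\beta(\zeta)\quad\text{and}\quad e_\alpha(\zeta')>e_\beta(\zeta').$$

We put $\operatorname{osc}(0,\beta):=0$.

THEOREM 1.2 (Moore [6], Theorem 4.3 with $l=1$). *Let $k,n\ge1$. Let $\mathcal A$ be an uncountable family of pairwise disjoint $k$-element subsets of $\omega_1$, and let $B\subset\omega_1$ be uncountable. Then there are $a\in\mathcal A$ and $\beta_0,\dots,\beta_n\in B$, all greater than $\max a$, such that*

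$$\operatorname{osc}(\alpha,\beta_m)=\operatorname{osc}(\alpha,\beta_0)+m\qquad(\alpha\in a,\ 0\le m\le n).$$

The next estimate is also known (compare [7] and Section 5 of [12]). We include its short proof.

PROPOSITION 1.2. *For $\delta\le\gamma<\omega_1$ there is $K(\delta,\gamma)\in\mathbf N$ such that*

$$|\operatorname{osc}(\alpha,\delta)-\operatorname{osc}(\alpha,\gamma)|\le K(\delta,\gamma)\quad\text{for all }\alpha<\delta.$$

*Proof.* Otherwise the left side tends to infinity along a strictly increasing sequence $(\alpha_n)$, with supremum $\xi\le\delta$. By (M1) there is $\eta<\xi$ which exceeds all elements of $L(\xi,\delta)\cup L(\xi,\gamma)$ and all points below $\xi$ at which $e_\delta$ and $e_\gamma$ differ. By (M3), $\min L(\alpha_n,\xi)>\eta$ for large $n$.

For such $n$ and for $\beta\in\{\delta,\gamma\}$, (M2) shows that $L(\alpha_n,\beta)$ consists of $L(\xi,\beta)$ followed by $L(\alpha_n,\xi)$. The consecutive pairs inside $L(\alpha_n,\xi)$ contribute equally to the two oscillations. There are only $|L(\xi,\beta)|$ other consecutive pairs. Hence the difference is at most $|L(\xi,\delta)|+|L(\xi,\gamma)|$, a contradiction. ∎

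**2. The general Baire case.** Without metrizability, a category argument still gives a one-sided estimate at the point itself. Its consequences set limits on what the examples of Section 4 can achieve.

THEOREM 2.1. *Let $Z$ be a Baire locally convex space, and let $h:Z\to(-\infty,+\infty]$ be lower semicontinuous and finite at $x$. Suppose that $h^\circ(x;y)<+\infty$ for all $y$. Then there is a continuous seminorm $p$ such that*

$$h(x+v)\le h(x)+p(v)\quad\text{for all }v\text{ near }0.$$

*Proof.* We may take $x=0$ and $h(0)=0$. The closed sets

$$A_n:=\{y\mid h(ty)\le nt\ \text{ for }0<t\le1/n\},\qquad n\ge1,$$

cover $Z$. Hence there are $n$, $y_0$ and a continuous seminorm $p_0$ with $y_0+\{p_0\le1\}\subset A_n$.

Since $h^\circ(0;-y_0)<+\infty$, we can enlarge $p_0$ and find $M,\delta,\lambda>0$ such that

$$h(x'-ty_0)\le h(x')+Mt\quad\text{whenever}\quad p_0(x')\le1,\ \ h(x')\le\delta,\ \ 0<t<\lambda.\tag{2.1}$$

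Suppose that

$$p_0(v)<t<\min\{1/n,\ \lambda,\ \delta/n,\ 1/(p_0(y_0)+1)\}.$$

The point $x':=t(y_0+v/t)$ satisfies $h(x')\le nt\le\delta$ and $p_0(x')\le1$. By (2.1), $h(v)\le(n+M)t$. Let $t\downarrow p_0(v)$ and take $p:=(n+M)p_0$. ∎

COROLLARY 2.1. *Let $C$ be a closed subset of a Baire locally convex space $Z$, and let $x\in C$. If $H_C(x)=Z$, then $x\in\operatorname{int}C$.*

*Proof.* Take $h=\Psi_C$. ∎

COROLLARY 2.2. *Let $Z$ be a Baire locally convex space, and let $h:Z\to(-\infty,+\infty]$ be lower semicontinuous on $Z$ and finite on an open set $O$.*

(a) *If $h$ is continuous on $O$, $x\in O$ and $h^\circ(x;\cdot)$ is finite, then $h^\uparrow(x;\cdot)$ is finite.*

(b) *If $h^\circ(x;\cdot)$ is finite for every $x\in O$, then $h$ is continuous on $O$ and $h^\uparrow(x;\cdot)$ is finite for every $x\in O$.*

(c) *If the hypothesis of* (b) *holds and $Z\times Z$ is Baire, then $h$ is Lipschitzian around each point of a dense open subset of $O$.*

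*Proof.* (a) Choose a closed neighbourhood $W\subset O$ of $x$. Let $\tilde h$ equal $-h$ on $W$ and $+\infty$ elsewhere. Then $\tilde h$ is lower semicontinuous, and the substitution $x''=x'+ty$ gives $\tilde h^\circ(x;y)=h^\circ(x;-y)$. Theorem 2.1, applied to $\tilde h$, yields $h(x+v)\ge h(x)-p(v)$ for $v$ near $0$. Thus $h_+(x;\cdot)\ge-p$, and (1.1) applies.

(b) By Theorem 2.1, $h$ is upper semicontinuous at every point of $O$. Now use (a).

(c) By (b), the sets

$$\{(x,y)\in O\times Z\mid h(x+ty)\le h(x)+nt\ \text{ for }0<t\le1/n\}$$

are closed in $O\times Z$. They cover this Baire space, so the union of their interiors is dense in it. At a point $(x,y)$ of that union we have $h^*(x;y)<+\infty$. By Proposition 1.1(a) and (b), $h$ is then Lipschitzian around $x$. Projecting the union into $O$ gives the required set. ∎

**3. A complete Baire space.** Let $X:=\mathbf C\times\ell^2$, where $\ell^2$ consists of real sequences indexed by $\mathbf N$. We regard $X$ as a real Hilbert space, with $|v|^2=|z|^2+|w|^2$ for $v=(z,w)$. Let $X_0$ be the countable dense subgroup in which $z\in\mathbf Q+i\mathbf Q$ and $w$ is rational and finitely supported.

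The elements of our space will be families in $X$ indexed by $\omega_1$. The first factor of $X$ serves Example 1: the norms will force the complex coordinates of any two elements to be nearly parallel. The second factor serves Example 2.

Choose integers $N_\alpha\ge2$, for $\alpha<\omega_1$, so that each integer $N\ge2$ occurs uncountably often. Choose $\theta_\alpha\in(0,1/N_\alpha)$ so that $\pi$ and the numbers $\theta_\alpha$ are linearly independent over $\mathbf Q$. This can be done by recursion, since only countably many values are excluded at each step.

For $m\in\mathbf N$ and $v=(z,w)\in X$ put

$$\sigma_{\alpha,m}(z):=N_\alpha\,\big|\operatorname{Im}(ze^{-im\theta_\alpha})\big|,\qquad \tau_{\alpha,m}(w):=N_\alpha\Big(\sum_{j\in\mathbf N}\big(2^{\,j-2|j-m|}\,w_j\big)^2\Big)^{1/2},$$

$$p_{\alpha,m}(v):=\big(|v|^2+\sigma_{\alpha,m}(z)^2+\tau_{\alpha,m}(w)^2\big)^{1/2}.$$

Since $j-2|j-m|\le m$, each $p_{\alpha,m}$ is an equivalent inner product norm on $X$.

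If $|m-m'|=1$, then $\tau_{\alpha,m'}\le4\tau_{\alpha,m}$. Also $\sigma_{\alpha,m'}(z)\le\sigma_{\alpha,m}(z)+|z|$, because $N_\alpha\theta_\alpha<1$. It follows that $p_{\alpha,m'}\le4p_{\alpha,m}$. By iteration,

$$p_{\alpha,m'}\le4^{|m-m'|}\,p_{\alpha,m}\quad\text{for all }\alpha,\ m,\ m'.\tag{3.1}$$

Let $\mathcal H$ be the Hilbert space of all families $x=(x_\alpha)_{\alpha<\omega_1}$ in $X$ with $\|x\|^2:=\sum_\alpha|x_\alpha|^2<\infty$. Every such family has countable support. For $\gamma<\omega_1$ define

$$|v|_{\alpha,\gamma}:=\begin{cases}p_{\alpha,\operatorname{osc}(\alpha,\gamma)}(v)&\text{if }\alpha<\gamma,\\ |v|&\text{if }\alpha\ge\gamma,\end{cases}\qquad\qquad q_\gamma(x):=\Big(\sum_{\alpha<\omega_1}|x_\alpha|_{\alpha,\gamma}^2\Big)^{1/2}.$$

Note that $q_\gamma(x)\ge\|x\|$. Our space is

$$E:=\{x\in\mathcal H\mid q_\gamma(x)<\infty\ \text{ for all }\gamma<\omega_1\},$$

with the topology of the norms $q_\gamma$. We write $E_\delta$ for the subspace of elements supported in $\delta$, and $D$ for the group of finitely supported families with values in $X_0$.

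PROPOSITION 3.1. (a) *Each neighbourhood of zero in $E$ contains a $q_\gamma$-ball about zero for every sufficiently large $\gamma$.*

(b) *$(E_\delta,q_\delta)$ is a separable Hilbert space, and its topology is the one induced by $E$. The countable set $D\cap E_\delta$ is dense in it.*

(c) *Every subset of $E$ which is separable for $\|\cdot\|$ lies in some $E_\delta$. In particular this holds for separable subsets and for compact subsets of $E$.*

(d) *$E$ is complete.*

*Proof.* Let $\delta\le\gamma$ and $K=K(\delta,\gamma)$. For $\alpha<\delta$, Proposition 1.2 and (3.1) show that each of $|\cdot|_{\alpha,\delta}$ and $|\cdot|_{\alpha,\gamma}$ is at most $4^K$ times the other. For $\alpha\ge\delta$ we have $|\cdot|_{\alpha,\delta}\le|\cdot|_{\alpha,\gamma}$. Hence, for $x\in\mathcal H$,

$$q_\delta(x)\le4^Kq_\gamma(x),\qquad\text{and}\qquad q_\gamma(x)\le4^Kq_\delta(x)\ \text{ if }\operatorname{supp}x\subset\delta.\tag{3.2}$$

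The first inequality gives (a). Together the two show that $q_\delta$ dominates every $q_\gamma$, up to a constant, on families supported in $\delta$. So $E_\delta$ is the Hilbert sum of the spaces $(X,|\cdot|_{\alpha,\delta})$ for $\alpha<\delta$, which gives (b).

For (c), take $\delta$ above the supports of the members of a countable dense subset.

Finally, a Cauchy net $(x^\nu)$ in $E$ converges in $\mathcal H$ to some $x$. Each $q_\gamma$ is lower semicontinuous on $\mathcal H$, so

$$q_\gamma(x^\nu-x)\le\liminf_{\nu'}q_\gamma(x^\nu-x^{\nu'}).$$

Therefore $x\in E$ and $x^\nu\to x$ in $E$. ∎

THEOREM 3.1. *$E$ is a complete, reflexive Baire space.*

The proof uses two lemmas. We list a $k$-element set $a$ of ordinals as $a(1)<\dots<a(k)$.

LEMMA 3.1. *Let $\mathcal A$ and $B$ be as in Theorem 1.2, and let $v_1,\dots,v_k\in X_0$. Then there are $a\in\mathcal A$ and $\delta\in B$ such that $a\subset\delta$ and*

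$$|v_l|_{a(l),\delta}\le2|v_l|\qquad(1\le l\le k).$$

*Proof.* Write $v_l=(z_l,w_l)$. Passing to an uncountable subfamily, we may assume that a single integer $N$ bounds $N_{a(l)}$ for all $a\in\mathcal A$ and all $l$.

Each $w_l$ is finitely supported, and for fixed $j$ the weight $2^{j-2|j-m|}$ tends to $0$ as $m\to\infty$. Hence there is $m_0\ge1$ such that

$$\tau_{a(l),m}(w_l)\le|w_l|\qquad(a\in\mathcal A,\ \ 1\le l\le k,\ \ m\ge m_0).\tag{3.3}$$

Give the torus $\mathbf T^k\subset\mathbf C^k$ the maximum metric. For each $a\in\mathcal A$, Kronecker's theorem shows that the points

$$\big(e^{-im\theta_{a(1)}},\dots,e^{-im\theta_{a(k)}}\big),\qquad m\ge m_0,$$

are dense in $\mathbf T^k$. By compactness there is $n(a)$ such that those with $m_0\le m\le n(a)$ form a $1/N$-net. Shrinking $\mathcal A$ again, we may assume that $n(a)=n$ is constant.

Take $a,\beta_0,\dots,\beta_n$ from Theorem 1.2, and put $r_l:=\operatorname{osc}(a(l),\beta_0)$. Choose $u_l\in\mathbf T$ so that $z_le^{-ir_l\theta_{a(l)}}u_l$ is real. Then choose $m$ with $m_0\le m\le n$ and

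$$\big|e^{-im\theta_{a(l)}}-u_l\big|\le1/N\qquad(1\le l\le k).$$

This gives $\sigma_{a(l),\,r_l+m}(z_l)\le|z_l|$. For $\delta:=\beta_m$ we have $\operatorname{osc}(a(l),\delta)=r_l+m\ge m_0$. With (3.3) we obtain $|v_l|_{a(l),\delta}^2\le2|v_l|^2$. ∎

LEMMA 3.2. *If $G\subset D$ and $0\in\operatorname{cl}G$, then $0\in\operatorname{cl}(G\cap E_\delta)$ for some $\delta<\omega_1$.*

*Proof.* For $\epsilon>0$ let

$$B_\epsilon:=\{\delta<\omega_1\mid q_\delta(u)\ge3\epsilon\ \text{ for all }u\in G\cap E_\delta\}.$$

It suffices to show that each $B_\epsilon$ is countable. Indeed, by Proposition 3.1(b), any $\delta$ outside $\bigcup_nB_{1/n}$ is then as required.

Suppose that $B_\epsilon$ is uncountable. For each $\xi\in B_\epsilon$ choose $u^\xi\in G$ with $q_\xi(u^\xi)<\epsilon$. Then $u^\xi\notin E_\xi$, so uncountably many of the finite sets $\operatorname{supp}u^\xi$ are distinct. By the $\Delta$-system lemma and the countability of $X_0$, there are an uncountable set $B\subset B_\epsilon$, a finite set $R\subset\min B$ and an integer $k\ge1$ such that, for $\xi\in B$:

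(i) $\operatorname{supp}u^\xi=R\cup a_\xi$, where the $k$-element sets $a_\xi$ are disjoint from $R$ and from one another;

(ii) the restriction of $u^\xi$ to $R$ is a fixed element $\bar u$ of $D$;

(iii) the coordinate of $u^\xi$ at $a_\xi(l)$ is a fixed element $v_l$ of $X_0$, for $1\le l\le k$.

Lemma 3.1 gives $\xi,\delta\in B$ with $a_\xi\subset\delta$ and

$$q_\delta(u^\xi-\bar u)\le2\|u^\xi-\bar u\|\le2q_\xi(u^\xi)<2\epsilon.$$

Since $\bar u$ is also a restriction of $u^\delta$, we have $q_\delta(\bar u)\le q_\delta(u^\delta)<\epsilon$. Thus $u^\xi\in G\cap E_\delta$ and $q_\delta(u^\xi)<3\epsilon$. This contradicts $\delta\in B_\epsilon$. ∎

*Proof of Theorem* 3.1. Let $G_n$, $n\in\mathbf N$, be dense open subsets of $E$, and let $O$ be a nonempty open set. The group $D$ is dense in $E$, and hence so is each $G_n\cap D$. For $x\in D$, Lemma 3.2 applied to $(G_n\cap D)-x$ gives an ordinal $\delta(x,n)$, which we may take above $\operatorname{supp}x$, such that

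$$x\in\operatorname{cl}\big(G_n\cap E_{\delta(x,n)}\big).$$

Choose $\delta_0$ so that $O$ meets $E_{\delta_0}$. Given $\delta_j$, choose a countable ordinal $\delta_{j+1}>\delta_j$ which exceeds $\delta(x,n)$ for all $n$ and all $x$ in the countable set $D\cap E_{\delta_j}$. Let $\delta:=\sup_j\delta_j$.

Every element of $D\cap E_\delta$ belongs to some $E_{\delta_j}$. Consequently each $G_n\cap E_\delta$ is dense and open in the Hilbert space $E_\delta$. Baire's theorem in $E_\delta$ shows that $O$ meets $\bigcap_nG_n$. So $E$ is a Baire space, and in particular it is barrelled.

The space $E$ is complete and its norms come from inner products. It is therefore isomorphic to a closed subspace of a product of Hilbert spaces, and so it is semi-reflexive. A barrelled semi-reflexive space is reflexive ([11], IV.5). ∎

The coordinate $\alpha=0$ is a complemented copy of $\ell^2$ in $E$. Thus $E\times\mathbf R$ is isomorphic to $E$, and the epigraphs considered below also lie in a complete, reflexive Baire space.

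**4. Examples.** Throughout this section $E$ is the space of Section 3. We write $\iota_\alpha(v)$ for the element of $E$ with coordinate $v$ at $\alpha$ and zero elsewhere, and we abbreviate $\iota_\alpha((z,0))$ to $\iota_\alpha(z)$. Observe that

$$q_\gamma(\iota_\alpha(v))=|v|\quad\text{for }\alpha\ge\gamma.\tag{4.1}$$

*Example* 1. (A) For $x\in E$, with $x_\alpha=(z_\alpha,w_\alpha)$, let

$$f(x):=\sum_{\alpha<\omega_1}|z_\alpha|^2\sin(N_\alpha\arg z_\alpha),$$

where terms with $z_\alpha=0$ vanish. Then:

(a) at every $x\in E$, $f$ is Fréchet differentiable with respect to one of the norms $q_\gamma$, and in particular $f$ is continuous;

(b) the derivative $\nabla f:E\to E^*$ is weak\* continuous, and $f$ is continuously Fréchet differentiable on every separable subspace of $E$;

(c) for all $x,y\in E$,

$$f_+(x;y)=f^\uparrow(x;y)=f^\circ(x;y)=\langle y,\nabla f(x)\rangle;$$

(d) $f^*(x;y)=+\infty$ for all $x,y\in E$;

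(e) $f$ is uniformly continuous on no nonempty open set.

*Compare.* Theorems 2.1 and 2.2 and Corollaries 2.4 and 2.5 of [2]. Of the seven conditions in Theorem 2.2 of [2], six hold at every point, while the Lipschitz condition holds at none.

*Proof.* For $v=(z,w)\in X$ let $f_\alpha(v):=|z|^2\sin(N_\alpha\arg z)$. This function is continuously differentiable on $X$. Its derivative is zero when $z=0$. For $z\ne0$ and $v'=(z',w')$, polar coordinates give

$$f_\alpha'(v)v'=2\sin(N_\alpha\arg z)\operatorname{Re}(\bar zz')+N_\alpha\cos(N_\alpha\arg z)\operatorname{Im}(\bar zz').$$

The product $\bar zz'$ is unchanged when $z$ and $z'$ are both multiplied by $e^{-im\theta_\alpha}$. Hence, for every $m$,

$$N_\alpha|\operatorname{Im}(\bar zz')|\le|z|\,\sigma_{\alpha,m}(z')+\sigma_{\alpha,m}(z)\,|z'|\le p_{\alpha,m}(v)\,p_{\alpha,m}(v').$$

Taking $m=\operatorname{osc}(\alpha,\gamma)$ we obtain an estimate whose constant does not involve $N_\alpha$:

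$$|f_\alpha'(v)v'|\le3\,|v|_{\alpha,\gamma}\,|v'|_{\alpha,\gamma}\qquad(\alpha<\gamma).\tag{4.2}$$

Fix $\gamma$ and write $f=F_\gamma+R_\gamma$, where

$$F_\gamma(x):=\sum_{\alpha<\gamma}f_\alpha(x_\alpha),\qquad R_\gamma(x):=\sum_{\alpha\ge\gamma}f_\alpha(x_\alpha).$$

Clearly

$$|R_\gamma(u)|\le\|u\|^2\quad\text{and}\quad R_\gamma(u+y)=R_\gamma(u)\qquad(u\in E,\ y\in E_\gamma).\tag{4.3}$$

We claim that $F_\gamma$ is continuously Fréchet differentiable on the normed space $(E,q_\gamma)$. For $\alpha<\gamma$ let $\phi_\alpha:X\to X$ be the gradient of $f_\alpha$ for the inner product of $|\cdot|_{\alpha,\gamma}$. It is continuous, and by (4.2) it satisfies $|\phi_\alpha(v)|_{\alpha,\gamma}\le3|v|_{\alpha,\gamma}$. Thus $\Phi(x):=(\phi_\alpha(x_\alpha))_{\alpha<\gamma}$ belongs to $E_\gamma$.

Let $J\subset\gamma$ be finite, and let $\hat x$ be the restriction of $x$ to $\gamma\setminus J$. Then

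$$q_\gamma(\Phi(x')-\Phi(x))\le\sum_{\alpha\in J}|\phi_\alpha(x'_\alpha)-\phi_\alpha(x_\alpha)|_{\alpha,\gamma}+6q_\gamma(\hat x)+3q_\gamma(x'-x).$$

The choice of $J$ can make $q_\gamma(\hat x)$ arbitrarily small, so $\Phi$ is $q_\gamma$-continuous. By (4.2) and the Cauchy-Schwarz inequality we may integrate term by term to get

$$F_\gamma(x+u)-F_\gamma(x)=\int_0^1\big(\Phi(x+su),u\big)_\gamma\,ds,$$

where $(\cdot,\cdot)_\gamma$ is the inner product of $q_\gamma$. The claim follows.

If $x\in E_\gamma$, then (4.3) gives, for $u\in E$,

$$f(x+u)=F_\gamma(x+u)+R_\gamma(u)=f(x)+F_\gamma'(x)u+o(q_\gamma(u)).$$

This proves (a) and shows that $f_+(x;y)=\langle y,\nabla f(x)\rangle$.

If $y\in E_\gamma$, then (4.3) gives

$$f(x'+ty)-f(x')=F_\gamma(x'+ty)-F_\gamma(x')\quad\text{for all }x'\in E,\ t\in\mathbf R.\tag{4.4}$$

So $\langle y,\nabla f(x')\rangle=F_\gamma'(x')y$, which is continuous in $x'$. Moreover $f=F_\gamma$ on $E_\gamma$, and every separable subspace lies in some $E_\gamma$. This proves (b).

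Dividing (4.4) by $t$ and using the continuity of $F_\gamma'$, we find that $f^\circ(x;y)=\langle y,\nabla f(x)\rangle$. Now (c) follows from (1.1).

For the remaining parts put $t_N:=\tan(\pi/(2N))\in(0,1]$. If $x\in E_\gamma$, $\alpha\ge\gamma$, $N_\alpha=N$ and $r>0$, then

$$f(x+\iota_\alpha(r))=f(x),\qquad f(x+\iota_\alpha(r+irt_N))\ge f(x)+r^2.\tag{4.5}$$

Such an $\alpha$ exists for every $\gamma$ and every $N\ge2$.

Let $U$ and $Y$ be neighbourhoods of $x$ and $y$. Choose $\gamma$ and $r>0$ so that $x,y\in E_\gamma$ and the closed $q_\gamma$-balls of radius $r$ about $x$ and $y$ lie in $U$ and $Y$. For $\alpha\ge\gamma$ with $N_\alpha=N$ set

$$x':=x+\iota_\alpha(r),\qquad y':=y+\iota_\alpha(ir).$$

By (4.1) and (4.5), $x'\in U$, $y'\in Y$ and $f(x')=f(x)$. Applying (4.5) at the point $x+t_Ny\in E_\gamma$ gives

$$\frac{f(x'+t_Ny')-f(x')}{t_N}\ge\frac{f(x+t_Ny)-f(x)}{t_N}+\frac{r^2}{t_N}.$$

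As $N\to\infty$ we have $t_N\downarrow0$, and the right side tends to $+\infty$. This proves (d).

Finally, a nonempty open set $O$ contains a closed $q_\delta$-ball of some radius $2r$ about a point $x\in E_\delta$, for some $\delta$. For every $\gamma\ge\delta$ and every $N$, the two points at which $f$ is evaluated on the left sides of (4.5) lie in $O$. Their $q_\gamma$-distance is $rt_N$, while their values differ by at least $r^2$. By Proposition 3.1(a) this proves (e). ∎

(B) Borwein and Strojwas later introduced a weaker form of the epi-Lipschitzian property [3]. A set $C$ is *compactly epi-Lipschitzian* at $c$ if there are neighbourhoods $W$ of $c$ and $V$ of $0$ and a compact set $K$ such that

$$(C\cap W)+tV\subset C+tK\quad\text{for all small }t>0.\tag{4.6}$$

Even this property fails here. Let $C:=\operatorname{epi}f$ and $c:=(x,f(x))$, with $x\in E$ arbitrary. Then:

(a) $H_C(c)$ contains an open half-space;

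(b) $C$ is not compactly epi-Lipschitzian at $c$.

*Compare.* Corollary 2.2 of [2].

*Proof.* By part (A) and Proposition 1.1(c), $H_C(c)$ contains every $(y,s)$ with $s>\langle y,\nabla f(x)\rangle$.

Suppose that (4.6) holds. By Proposition 3.1 there are $\gamma$ and $r>0$ such that $x\in E_\gamma$, $K\subset E_\gamma\times\mathbf R$, and

$$(x+\iota_\alpha(r),f(x))\in C\cap W,\qquad(\iota_\alpha(ir),0)\in V\qquad\text{for all }\alpha\ge\gamma.$$

For large $N$, (4.6) and (4.5) give $(k_N,s_N)\in K$ with

$$f(x-t_Nk_N)+r^2\le f(x)-t_Ns_N.$$

Since $K$ is bounded and $f$ is continuous, letting $N\to\infty$ gives $r^2\le0$, a contradiction. ∎

*Remark.* By Example 1 and Corollary 2.2(c), $E\times E$ is not a Baire space. The same is true of any space carrying a continuous function with properties (c) and (d) of part (A). It has long been known that a product of Baire locally convex spaces need not be Baire [1].

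*Example* 2. (A) For $\alpha<\omega_1$ define a vector and a closed ray in $X$ by

$$b_\alpha:=\big(0,\ (2^{-j}/N_\alpha)_{j\in\mathbf N}\big),\qquad\Lambda_\alpha:=\{sb_\alpha\mid s\ge1\}.$$

For $x\in E$ let

$$\mu(x):=\max\big(\{0\}\cup\{\,|x_\alpha|\ :\ x_\alpha\in\Lambda_\alpha\}\big),\qquad g(x):=-\sqrt{\mu(x)}.$$

The maximum exists because $\sum|x_\alpha|^2<\infty$. Let $S:=\{x\mid\mu(x)=0\}$. Then:

(a) $g$ is finite and lower semicontinuous on $E$, and $S$ is a dense $G_\delta$ set;

(b) $g^\circ(x;\cdot)\equiv0$ for all $x\in S$;

(c) $g^\uparrow(x;\cdot)=g_+(x;\cdot)\equiv-\infty$ for all $x\in S$.

In particular $g$ is subdifferentially regular at the points of $S$.

*Compare.* Theorem 2.2 of [2] and the question following Proposition 3.2 of [2]; Corollary 2.2(a) and (b) above.

*Proof.* For $s>0$ the set $\{\mu\ge s\}$ is the union over $\alpha$ of the closed sets

$$\{x\mid x_\alpha\in\Lambda_\alpha,\ |x_\alpha|\ge s\}.$$

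The $\|\cdot\|$-ball of radius $s/2$ about a point $\bar x$ meets only those for which $|\bar x_\alpha|\ge s/2$. So the union is locally finite, and hence closed. Thus $\mu$ is upper semicontinuous, $g$ is lower semicontinuous, and $S$ is a $G_\delta$ set. No ray $\Lambda_\alpha$ meets $X_0$, so $S$ contains $D$. This proves (a).

Let $x\in S\cap E_\gamma$. We claim that there is $\epsilon>0$ such that

$$q_\gamma(x'-x)<\epsilon\quad\Longrightarrow\quad x'_\alpha\notin\Lambda_\alpha\ \text{ for all }\alpha<\gamma.\tag{4.7}$$

The term $j=m$ in the definition of $\tau_{\alpha,m}$ shows that $p_{\alpha,m}(b_\alpha)\ge1$ for every $m$. Hence $|v|_{\alpha,\gamma}\ge1$ whenever $\alpha<\gamma$ and $v\in\Lambda_\alpha$. Any $\epsilon\le1/2$ therefore takes care of the indices with $|x_\alpha|_{\alpha,\gamma}<1/2$. Only finitely many indices remain, and for each of them $x_\alpha$ lies outside the closed set $\Lambda_\alpha$. This proves the claim.

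Given $x\in S$ and $y\in E$, choose $\gamma$ with $x,y\in E_\gamma$. For $x'$ near $x$ and small $t$, (4.7) applies to both $x'$ and $x'+ty$. These two points have the same coordinates at all $\alpha\ge\gamma$. Hence $g(x'+ty)=g(x')$, which proves (b).

To prove (c), let $Y$ be a neighbourhood of $y$. Choose $\gamma$ and $\rho>0$ so that $x,y\in E_\gamma$ and $Y$ contains the closed $q_\gamma$-ball of radius $\rho$ about $y$. Take $\epsilon$ from (4.7), and suppose that

$$0<\eta<\epsilon,\qquad q_\gamma(x'-x)<\eta,\qquad0<t<\eta/\rho.$$

Put $s:=\mu(x')$ and select an index $\alpha$ as follows.

If $s>0$, choose $\alpha$ with $x'_\alpha\in\Lambda_\alpha$ and $|x'_\alpha|=s$. By (4.7), $\alpha\ge\gamma$. Hence $x_\alpha=0$ and $s\le\|x'-x\|<\eta$.

If $s=0$, choose $\alpha\ge\gamma$ outside the support of $x'$ with $|b_\alpha|\le t\rho$. This is possible because $|b_\alpha|\le2/N_\alpha$ and each value of $N_\alpha$ occurs uncountably often.

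In either case $y':=y+\iota_\alpha(\rho b_\alpha/|b_\alpha|)$ belongs to $Y$ by (4.1). The coordinate of $x'+ty'$ at $\alpha$ lies in $\Lambda_\alpha$ and has norm $s+t\rho$. Therefore

$$\frac{g(x'+ty')-g(x')}{t}\le-\frac{\sqrt{s+t\rho}-\sqrt s}{t}\le-\frac{\rho}{2\sqrt{2\eta}}.$$

Let $\eta\downarrow0$. Since $Y$ was arbitrary, $g^\uparrow(x;y)=-\infty$, and (1.1) completes the proof. ∎

(B) The sum rule and the intersection rule of [2], which replace the directionally Lipschitzian hypothesis by a core condition, also fail. Fix $x\in S$ and let $h:=\Psi_{\{x\}}$. Then

$$0\in\operatorname{dom}h^\uparrow(x;\cdot)\cap\operatorname{cor}\operatorname{dom}g^\circ(x;\cdot).$$

However $h+g=h$, so

$$\partial^\uparrow(h+g)(x)=E^*,\qquad\text{while}\qquad\partial^\uparrow h(x)+\partial^\uparrow g(x)=\emptyset.$$

Next let $C_1:=\{x\}\times\mathbf R$, $C_2:=\operatorname{epi}g$ and $c:=(x,0)$. By Proposition 1.1(c),

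$$T_{C_2}(c)=E\times\mathbf R,\qquad\operatorname{cor}H_{C_2}(c)=\operatorname{int}H_{C_2}(c)=E\times(0,\infty).$$

So the interiors of the tangent and hypertangent cones are nonempty and different. Moreover $(0,1)\in T_{C_1}(c)\cap\operatorname{cor}H_{C_2}(c)$, but

$$T_{C_1\cap C_2}(c)=\{0\}\times[0,\infty)\quad\text{does not contain}\quad T_{C_1}(c)\cap T_{C_2}(c)=\{0\}\times\mathbf R.$$

*Compare.* Corollaries 2.1, 2.2 and 2.3 of [2].

**5. Conclusions.** The two theorems and five corollaries of Section 2 of [2] hold on Baire spaces with a countable base of neighbourhoods of zero. Each of them becomes false if a base of cardinality $\aleph_1$ is allowed, even when the space is also complete and reflexive. The criterion for interior points at the end of Corollary 2.2 of [2] does survive, for closed sets in all Baire locally convex spaces (Corollary 2.1 above).

The table summarizes the examples. The letters T and C refer to the theorems and corollaries of [2].

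| No. | Function | Points | Clarke derivative | Upper subderivative | Fails without metrizability |
|---|---|---|---|---|---|
| 1 | differentiable, nowhere directionally Lipschitzian | all of $E$ | continuous, linear | equal to the Clarke derivative | T 2.1, T 2.2, C 2.2, C 2.4, C 2.5 |
| 2 | finite, lower semicontinuous | a dense $G_\delta$ set | $\equiv0$ | $\equiv-\infty$ | T 2.2, C 2.1, C 2.2, C 2.3 |

Our space is not separable and its square is not Baire. We do not know whether a function like that of Example 1 exists on a separable Baire space. Nor do we know whether a finite Clarke derivative at a single point forces a continuous function to be Lipschitzian around that point when the square of the space is Baire.
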